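# Ensemble equivalence for every block of consecutive eigenstates in generic commuting spin systems at high temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

How many eigenstates must a micro-canonical ensemble contain before it is guaranteed to be thermal? Existing bounds need exponentially many. We show that, at any fixed accuracy, a bounded number suffices for few-body Hamiltonians of $n$ spins that are diagonal in a product basis and include a random field of any fixed strength. The interactions may have arbitrary range. Above a threshold temperature and with high probability, *every* block of $K$ consecutive eigenstates reproduces the canonical average per spin of a given few-body observable up to $O(K^{-1/2}+\sqrt{\log n/n})$. The ensembles are then equivalent for all shells wider than $\mathrm{poly}(n)$ times the mean level spacing.

If all pair couplings are also random, we find the exact threshold for each fixed $K$. A high-temperature tilted Gibbs state is imitated by $K$ consecutive eigenstates when it keeps more than a fraction $1-1/K$ of the thermal entropy, and it bounds every block when it keeps less. Hence the rate $K^{-1/2}$ is optimal.

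Finally, we consider non-commuting Hamiltonians with a positive density of conserved spins in random fields. For these, Gaussian concentration implies an error $O(\sqrt{\log n/n})$ for the most probable shell, down to widths $e^{-cn}$.

**Keywords:** ensemble equivalence, long-range interactions, concentration bound, eigenstate thermalization, level spacing

## 1. Introduction

The micro-canonical ensemble averages over the eigenstates in an energy shell of width $\Delta$. For wide shells, its local equivalence to the canonical ensemble is well established [1–3]. For a shell with one level, equivalence is the eigenstate thermalization hypothesis (ETH), which fails in integrable and localized systems. This paper concerns the range between these two cases.

Kuwahara and Saito [4] showed that a Gaussian concentration bound for the Gibbs state implies

$$
\frac1n\left|\langle F\rangle_{\rm mc}-\langle F\rangle_\beta\right|\le C\sqrt{\frac{\log(n^{3/2}/\Delta)}{n}}\tag{1}
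$$

for few-body observables $F$, including in long-range systems. Following Tasaki [3], they place the shell where the Boltzmann weight is largest. The bound tends to zero for $\Delta=e^{-o(n)}$. They reconcile this with many-body localization by observing that such a shell still holds exponentially many eigenstates.

This observation raises a question. In a system that violates the ETH, are exponentially many eigenstates really needed? Equivalently, how long can a run of consecutive athermal eigenstates be?

The available methods do not decide this. A shell with $K$ levels has relative entropy about $S_\beta-\log K$ with respect to the Gibbs state, where $S_\beta$ is the thermal entropy. Arguments based on concentration or transport inequalities [4–8] therefore give a vanishing error only for $K=e^{S_\beta-o(n)}$. The weak ETH [9] says that athermal eigenstates are exponentially rare. They can still be exponentially numerous, and the weak ETH allows them to be adjacent in the spectrum.

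We answer the question for commuting Hamiltonians with generic fields. This class contains free spins, random-field Ising models of any range, and few-body versions of the l-bit model of many-body localization [10]. Its eigenstates are product states. Our results are the following, each holding with high probability.

1. Above a threshold temperature, every $K$ consecutive eigenstates are thermal on average, with error $O(K^{-1/2}+\sqrt{\log n/n})$ (Theorem 1). The error vanishes for all shells of width at least $\mathrm{poly}(n)\,e^{-S_\beta}$, and their position needs no tuning (Corollary 1).
2. If the pair couplings are random too, the worst block of fixed size $K$ behaves like a tilted Gibbs state that has lost a fraction $1/K$ of the entropy, provided that state is still at high temperature (Theorem 2).
3. For non-commuting Hamiltonians with sufficiently many conserved spins in random fields, the term $\log(1/\Delta)$ in (1) can be removed down to $\Delta=e^{-cn}$, assuming Gaussian concentration (Theorem 3).

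The closest earlier idea is the local random energy model (REM) conjecture of Bauke and Mertens [11]. It asserts that the low-order digits of the couplings make adjacent levels of a classical disordered system independent. It has been proved for the levels nearest to a prescribed sub-extensive energy [12, 13], and there are versions for randomly thinned spectra [14]. These are limit laws at one location. Our question concerns the worst of exponentially many locations, at extensive energies, so it requires control of exponentially unlikely events. Theorem 2 is an analogue for many-body spectra of the Erdős–Rényi law on the most biased segment of a random sequence [15].

Section 2 gives the setup and the main theorem. Section 3 treats the exact threshold and the non-commuting case, and Section 4 lists open problems. Sections 5 and 6 prove the theorems, using auxiliary results that are proved in the appendices.

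## 2. Setup and main results

We consider $n$ spins $1/2$ on $V=\{1,\dots,n\}$, with Pauli operators $X_v$ and $Z_v$. Fix $k\ge2$. We call an observable *few-body* if

$$
F=\sum_{1\le|X|\le k}f_X,\qquad \sum_{X\ni v}\|f_X\|\le1\quad\text{for all }v\in V,\tag{2}
$$

where $f_X$ is Hermitian and supported on $X$. This is the class of Ref. [4], in units where the one-spin energy is $g=1$.

The Hamiltonian is

$$
H=\sum_{1\le|X|\le k}h_X+\sum_v\xi_vZ_v+\sum_{u<v}J_{uv}Z_uZ_v .\tag{3}
$$

The terms $h_X$ are deterministic and diagonal in the $Z$ basis. The couplings are independent, with $\xi_v$ uniform on $[-W,W]$ and $J_{uv}$ uniform on $[-w_{uv},w_{uv}]$. Here $W>0$ is any constant, and $w_{uv}=w_{vu}\ge0$ may vanish. We assume

$$
\sum_{X\ni v}\|h_X\|+W+\sum_{u\ne v}w_{uv}\le1\quad\text{for all }v\in V.\tag{4}
$$

No lattice geometry is assumed.

The eigenstates are the configurations $|s\rangle$ with $s\in\{\pm1\}^n$. Their energies $E(s)$ are almost surely distinct. We write $f(s)=\langle s|F|s\rangle$. Let $\langle F\rangle_\beta$, $U_\beta$ and $S_\beta$ be the average, the energy and the entropy in the Gibbs state $\rho_\beta\propto e^{-\beta H}$. For an interval $I$ that contains $\mathcal N_I\geq1$ levels, put

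$$
\langle F\rangle_I=\frac1{\mathcal N_I}\sum_{s:\,E(s)\in I}f(s).
$$

A *shell at $\beta$* is any interval $I\subset[U_\beta-5,U_\beta+5]$.

We fix a threshold $0<b<1/(k-1)$. Every interval of length at most $5$ that meets $[U_b,U_{-b}]$ is a shell at some $|\beta|\le b$. With high probability this energy range has length of order $n$ (Lemma 2).

The symbols $C$ and $c$ denote positive constants that may change between occurrences. They depend only on $k$, $W$, $b$ and any other parameters declared fixed. "With high probability" means with probability at least $1-C/n$ over the couplings. Observables do not depend on the couplings unless stated otherwise.

**Theorem 1.** *Let $H$ be as in (3) and (4), and let $F$ be few-body. With high probability, for all $|\beta|\le b$ and all shells $I$ at $\beta$,*

$$
\mathcal N_I\ge\left\lfloor n^{-C}e^{S_\beta}|I|\right\rfloor,\tag{5}
$$

*and, whenever $\mathcal N_I\ge1$,*

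$$
\frac1n\left|\langle F\rangle_I-\langle F\rangle_\beta\right|\le C\left(\frac1{\sqrt{\mathcal N_I}}+\sqrt{\frac{\log n}{n}}\right).\tag{6}
$$

*With an additional factor $\sqrt{\log n}$ on the right, (6) holds for all few-body $F$ simultaneously.*

The proof is given in Section 5. We first draw two consequences.

**Corollary 1.** *In the setting of Theorem 1, with high probability the following hold for all $|\beta|\le b$.*

*(i) Every shell at $\beta$ of width $\Delta\ge n^Ce^{-S_\beta}$ has error at most $C\sqrt{\log n/n}$ in (6).*

*(ii) Let $\epsilon\ge C\sqrt{\log n/n}$. If all eigenstates in a shell at $\beta$ satisfy $f(s)\ge\langle F\rangle_\beta+\epsilon n$, then there are at most $C/\epsilon^2$ of them.*

*Proof.* For (i), inequality (5) gives $\mathcal N_I\ge n$, and we apply (6). For (ii), inequality (6) gives $\epsilon/2\le C\mathcal N_I^{-1/2}$. $\square$

The width in (i) is optimal up to the polynomial factor. Only $O(e^{S_\beta})$ levels lie within distance $5$ of $U_\beta$, so most shells of width $ce^{-S_\beta}$ are empty. At the width in (i), the right side of (1) is of order one.

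*Remark.* Some genericity is necessary. Take $H=\sum_v2^{-v}Z_v$, $F=\sum_vZ_v$ and $\beta>0$. The levels are equally spaced in $(-1,1)$. For $\Delta=2^{1-m}$, the shell selected in Ref. [4] is $(-1,-1+\Delta]$. It consists of the $2^{n-m}$ configurations whose first $m$ spins point down. Hence $\langle F\rangle_I=-m$, whereas $\langle F\rangle_\beta=O(1)$. For $m=n/2$ this is an athermal block of exponential length.

## 3. The worst block and the most probable shell

### 3.1 Exact threshold for long-range couplings

Suppose now that every pair coupling is at least slightly random:

$$
w_{uv}\ge n^{-\alpha}\quad\text{for all }u\ne v,\tag{7}
$$

for some fixed $\alpha>0$. Random couplings with a power-law decay of any exponent satisfy (7).

We compare blocks of eigenstates with the distributions

$$
\sigma(s)\propto\exp\left[-\beta'E(s)+\tau f(s)\right],\qquad\tau\ge0.\tag{8}
$$

We call $\sigma$ a *high-temperature tilted state* if $|\beta'|+\tau\le b$. When $F$ is one-body, we require only $|\beta'|\le b$ and $\tau\le\tau_0$, where $\tau_0$ is any fixed constant. We write $\langle\cdot\rangle_\sigma$ for the average in $\sigma$ and $S(\sigma)$ for its entropy.

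**Theorem 2.** *Assume (3), (4) and (7). Let $F$ be few-body and fix $K\ge2$. With high probability, the following hold for all $|\beta|\le b$ and all high-temperature tilted states $\sigma$ with $\langle H\rangle_\sigma=U_\beta$.*

*(a) If $S(\sigma)\le(1-1/K)S_\beta$, then every shell $I$ at $\beta$ with $\mathcal N_I=K$ satisfies*

$$\langle F\rangle_I\le\langle F\rangle_\sigma+C\log n .$$

*(b) If $S(\sigma)\ge(1-1/K)S_\beta+C\sqrt{n\log n}$, then there is a shell $I$ at $\beta$ with $\mathcal N_I=K$ in which every eigenstate satisfies*

$$|f(s)-\langle F\rangle_\sigma|\le C\sqrt{n\log n}.$$

The following special case shows that the rate in Theorem 1 cannot be improved.

**Corollary 2.** *Let $h_X=0$, $W\le1/2$, $w_{uv}=n^{-3}$ and $F=\sum_vZ_v$, and fix $K\ge2$. The maximum of $\langle F\rangle_I/n$ over shells at $\beta=0$ with $K$ levels converges in probability to the positive solution $m_K$ of*

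$$h_2\left(\frac{1+m_K}2\right)=1-\frac1K,$$

*where $h_2$ is the binary entropy in bits.*

Numerically, $m_2\approx0.78$, $m_{10}\approx0.37$ and $m_{100}\approx0.12$. For large $K$ we have $m_K\sim\sqrt{2\log2/K}$.

*Proof.* Here $U_0=0$ and $S_0=n\log2$. Fix $m\in(0,1)$ and choose $\tau$ with $\tanh\tau=m$. The pair term has norm at most $1/n$, so

$$\langle H\rangle_\sigma=\sum_v\xi_v\tanh(\tau-\beta'\xi_v)+O(1).$$

With high probability, $|\sum_v\xi_v|\le\sqrt{n\log n}$ and $\sum_v\xi_v^2\ge cn$. Hence $\langle H\rangle_\sigma$ vanishes at some $\beta'=O(\sqrt{\log n/n})$. At this point $\langle F\rangle_\sigma/n\to m$ and $S(\sigma)/S_0\to h_2((1+m)/2)$. Apply Theorem 2(a) for $m>m_K$ and Theorem 2(b) for $m<m_K$. $\square$

### 3.2 Non-commuting Hamiltonians with conserved spins

Part of the mechanism survives when only some spins are conserved, as in a quantum magnet coupled to static impurities. Let

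$$H=H_0+\sum_{v\in\Lambda}\xi_vZ_v,$$

with $\xi_v$ as before. Now $H_0=\sum_Xh_X$ is any quantum Hamiltonian that satisfies (4) and commutes with $Z_v$ for all $v\in\Lambda$. Its terms need not commute with each other.

Fix any $\beta>0$. As in Refs. [3, 4], the *most probable shell* of width $\Delta$ is the interval $I=((\nu-1)\Delta,\nu\Delta]$, $\nu\in\mathbb Z$, that maximizes $e^{-\beta\nu\Delta}\mathcal N_I$. Here levels are counted with multiplicity, and $\langle F\rangle_I$ is the average over an eigenbasis of the shell.

**Theorem 3.** *Let $F$ be few-body. Suppose that, for fixed $c_1,\tau_1>0$ and all values of the fields,*

$$
\log\operatorname{tr}\left(\rho_\beta\,e^{\tau(F-\langle F\rangle_\beta)}\right)\le c_1\tau^2n\quad\text{for }|\tau|\le\tau_1.\tag{9}
$$

*Put $p_*=(1+e^{-2\beta})^{-|\Lambda|}$, and let $p_*e^{n/\log n}\le\Delta\le1$. Then, with high probability, the most probable shell of width $\Delta$ satisfies*

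$$\frac1n\left|\langle F\rangle_I-\langle F\rangle_\beta\right|\le C\sqrt{\frac{\log n}n}.$$

If $|\Lambda|$ is proportional to $n$, the theorem covers widths $\Delta=e^{-cn}$. Bounds of the form (9) at high temperature are the subject of Refs. [4, 8].

## 4. Summary and future perspectives

For commuting few-body Hamiltonians with random fields at high temperature, the violation of the ETH disappears after averaging over very few levels. Accuracy $\epsilon$ needs only $O(\epsilon^{-2})$ consecutive eigenstates, wherever they lie in that part of the spectrum. For this class, the limit on the shell width is the level spacing.

Two questions remain open. First, we do not know whether Theorem 1 holds for generic non-commuting Hamiltonians. Our proofs need couplings that move the eigenvalues without changing the eigenvectors. Second, the constant in Theorem 1 comes from a combinatorial estimate and is very large. Theorem 2 gives the true threshold under (7), but we have not determined it when only the fields are random.

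## 5. Proof of Theorem 1

Throughout the proofs we assume that $n$ is large. We show that consecutive levels are always very close to each other (Proposition 1). A first-moment bound then excludes athermal clusters of linearly independent configurations. Proposition 2 reduces general clusters to independent ones.

### 5.1 High-temperature estimates

Fix $b_1$ with $b<b_1<1/(k-1)$. Let $\mu_\beta(s)\propto e^{-\beta E(s)}$, and let $\operatorname{Var}_v$ denote the conditional variance given all spins except $s_v$. The next two lemmas are proved in Appendix A. Parts (i) and (ii) of the first are known [19, 20].

**Lemma 1.** *Let $\mu\propto\exp(-\sum_X\Psi_X)$ be a distribution on at most $n$ spins, with $\sum_{X\ni v}(|X|-1)\|\Psi_X\|\le\vartheta<1$ for all $v$. Let $f$ be a diagonal few-body observable, up to an additive constant. With constants depending on $\vartheta$ and $k$:*

*(i) $\operatorname{Var}_\mu(h)\le(1-\vartheta)^{-1}\sum_v\mu(\operatorname{Var}_vh)$ for every function $h$;*

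*(ii) $\log\mu(e^{t(f-\mu f)})\le Ct^2n$ for all real $t$;*

*(iii) $\mu(|f-\mu f|\le2)\ge cn^{-2}$.*

**Lemma 2.** *With probability at least $1-2^{-n}$, we have $\operatorname{Var}_{\mu_\beta}(E)\ge cn$ for all $|\beta|\le b_1$.*

Lemma 1 applies to $\mu_\beta$ for $|\beta|\le b_1$, also after some spins are fixed. It also applies to every high-temperature tilted state. By (i), the quantities $U_\beta$, $S_\beta$ and $\langle F\rangle_\beta$ are $Cn$-Lipschitz in $\beta$.

A spin flip changes the energy by at most $2$, and $b_1<1$. Hence all one-spin conditional probabilities of $\mu_\beta$ lie in $[1/9,8/9]$, and $S_\beta\ge n\log(9/8)$.

### 5.2 Coarse and fine couplings

Put $x(s)=(1,s_1,\dots,s_n)^{T}$. We call configurations *independent* if their vectors $x(s)$ are linearly independent. We often use the fact that a subspace of dimension $r$ contains at most $2^r$ sign vectors. This holds because its elements are determined by $r$ of their coordinates.

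For Theorem 1, set $\delta=n^{-4}$ and add $\delta u_v$ to each field. The $u_v$ are independent, with density $(1-|u|)_+$. For Theorem 2, set $\delta=n^{-4-\alpha}$ and add such noise to the pair couplings as well.

This noise changes the uniform law on $[-w,w]$ by at most $\delta/(2w)$ in total variation. The joint law of the couplings therefore changes by $O(n^{-2})$. So we may assume that

$$
E(s)=E'(s)+\delta\,u\cdot\Phi(s),\qquad|E(s)-E'(s)|\le n^{-2}.\tag{10}
$$

Here $E'$ is the energy function of a Hamiltonian $H'$ with the law (3), and $u$ is independent of $H'$. We take $\Phi(s)=x(s)$ for Theorem 1 and $\Phi(s)=x(s)x(s)^T$ for Theorem 2. The vector $u$ has one component for each distinct non-constant entry of $\Phi$. With high probability, the couplings of $H$ still lie in their original intervals.

Let $z_1,\dots,z_r$ be linearly independent vectors with entries in $\{0,\pm1,\pm2\}$. Then the joint density $p$ of the variables $\delta u\cdot z_i$ satisfies

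$$
p\le\delta^{-r},\qquad\operatorname{Lip}(p)\le C_r\delta^{-r-1}.\tag{11}
$$

To see this, choose $r$ coordinates on which the $z_i$ form an invertible matrix, and condition on the other components of $u$. This integer matrix has determinant at least $1$ in modulus, and its inverse is bounded in terms of $r$. A change of variables gives (11), and averaging over the conditioning preserves it.

From now on, $\mu_\beta$, $U_\beta$, $S_\beta$ and $\langle F\rangle_\beta$ refer to $H'$, and $\beta$ lies on the grid $n^{-2}\mathbb Z\cap[-b,b]$. These two replacements change $U_\beta$, $S_\beta$ and $\langle F\rangle_\beta$ by $O(1/n)$.

### 5.3 Consecutive levels form clusters

The following proposition is proved in Appendix B.

**Proposition 1.** *With high probability, for all $\beta$, every point of $[U_\beta-10,U_\beta+10]$ lies within $n^Ce^{-S_\beta}$ of an eigenvalue of $H$.*

This gives (5). Call a tuple of distinct configurations a *$\beta$-cluster* if their energies lie in $[U_\beta-6,U_\beta+6]$ and differ pairwise by at most $n^{C_0}e^{-S_\beta}$. By Proposition 1, we can choose $C_0$ so that any $K\le n$ consecutive levels in a shell at $\beta$ form a $\beta$-cluster.

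The members of a $\beta$-cluster belong to $\Omega_\beta=\{s:|E'(s)-U_\beta|\le7\}$. On this set,

$$
e^{-S_\beta-7}\le\mu_\beta(s)\le e^{-S_\beta+7}.\tag{12}
$$

Suppose that $\Phi(s^1),\dots,\Phi(s^r)$ are linearly independent. Applying (11) to the $r-1$ differences $E(s^a)-E(s^1)$, and then using (12), we obtain

$$
\begin{aligned}
\mathbb P\left[(s^1,\dots,s^r)\text{ is a }\beta\text{-cluster}\mid H'\right]
&\le n^{Cr}e^{-(r-1)S_\beta}\prod_a\mathbf 1_{\Omega_\beta}(s^a)\\
&\le n^{C_1r}e^{S_\beta}\prod_a\mu_\beta(s^a).
\end{aligned}\tag{13}
$$

Thus independent clusters behave like independent thermal samples, up to a factor $e^{S_\beta}$ that counts their possible locations.

### 5.4 Linearly dependent configurations

Linear relations can be a real obstruction. For free spins, $s^1+s^4=s^2+s^3$ forces the same relation among the energies. The next proposition, proved in Appendix C, limits such relations.

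**Proposition 2.** *There is an absolute constant $D$ with the following property. Let $\mu$ have all one-spin conditional probabilities in $[1/9,8/9]$, and let $r\le n/D$. The set of independent $r$-tuples whose span contains more than $Dr$ vectors $x(s)$ has $\mu^{\otimes r}$-measure at most $e^{-2n}$.*

Put $K_0=\lfloor n/(4C_1\log n)\rfloor$. For $r\le K_0$, call an independent $r$-tuple *bad* if its span contains more than $Dr$ vectors $x(s)$, or if

$$
\Big|\sum_{a=1}^r\big(f(s^a)-\langle F\rangle_\beta\big)\Big|>An\sqrt r.\tag{14}
$$

By Lemma 1(ii), the event (14) has $\mu_\beta^{\otimes r}$-measure at most $2e^{-cA^2n}$. For a large constant $A$, the bad tuples therefore have measure at most $2e^{-2n}$. By (13), the probability that one of them is a $\beta$-cluster is at most $e^{n/4}\,2^n\cdot2e^{-2n}\le 2e^{-n}$. A union bound over $r$ and $\beta$ shows that, with high probability, no bad tuple is a cluster.

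Now let $T$ be a $\beta$-cluster of size $K\le K_0$. Choose a maximal independent subset $T_1\subset T$. It is a cluster and its span contains all of $T$, so $|T_1|\ge K/D$. Remove $T_1$ and repeat. This partitions $T$ into independent clusters $T_i$ with $|T_i|\le K(1-1/D)^{i-1}$. None of them satisfies (14), so

$$
\Big|\sum_{s\in T}\big(f(s)-\langle F\rangle_\beta\big)\Big|\le An\sum_i\sqrt{|T_i|}\le2ADn\sqrt K.
$$

This proves (6) for $\mathcal N_I\le K_0$. A larger shell splits into consecutive blocks with sizes between $\lfloor K_0/2\rfloor$ and $K_0$. Each block has error at most $C\sqrt{\log n/n}$, and (6) follows.

It remains to treat all $F$ simultaneously. Write the diagonal part of $f_X$ as $a_X\phi_X$, with $a_X\ge0$ and $|\phi_X|\le1$. The difference $\langle F\rangle_I-\langle F\rangle_\beta$ is linear in $F$. It is therefore maximized by $\pm1$-valued $\phi_X$ and by a vertex of the polytope $\{a\ge0:\sum_{X\ni v}a_X\le1\text{ for all }v\}$.

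A vertex has at most $n$ nonzero coordinates, and it is determined by its support and its tight constraints. Hence only $e^{Cn\log n}$ observables matter. Replacing $A$ by $A\sqrt{\log n}$ in (14), with $A$ large, allows a union bound over them. This completes the proof of Theorem 1. $\square$

## 6. Proofs of Theorems 2 and 3

### 6.1 Proof of Theorem 2

Now $\Phi(s)=x(s)x(s)^T$, which removes most linear relations.

**Lemma 3.** *Let $s^1,\dots,s^r$ be independent, and let $L$ be the span of the vectors $x(s^a)$.*

*(i) The matrices $\Phi(s^a)$ remain linearly independent after adding one or two further distinct configurations whose vectors lie in $L$.*

*(ii) Let $t^1,\dots,t^q$ be another independent tuple. If $\sum_ac_a\Phi(s^a)=\sum_ad_a\Phi(t^a)$, then $d_a=0$ whenever $x(t^a)\notin L$.*

*Proof.* (i) Write the added vectors as $\sum_ac_ax(s^a)$ and $\sum_ad_ax(s^a)$. Their first coordinates give $\sum c_a=\sum d_a=1$. A line contains at most two vertices of the cube, so $c$ and $d$ each have at least three nonzero entries.

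A nontrivial relation would give $\lambda c_ac_{a'}+\lambda'd_ad_{a'}=0$ for all $a\ne a'$, with $(\lambda,\lambda')\ne0$. Both coefficients must then be nonzero, which already settles the case of one added configuration. For two, the supports of $c$ and $d$ coincide, and the ratios $d_a/c_a$ have equal pairwise products. There are at least three ratios, so they are all equal. Hence $c=d$, a contradiction.

(ii) The range of the right side is the span of those $x(t^a)$ with $d_a\ne0$. The range of the left side lies in $L$. $\square$

*Proof of (a).* Consider $\beta$-clusters made of $r\le K-2$ independent configurations and two more in their span. By Lemma 3(i), (12) and (13), their expected number is at most

$$|\Omega_\beta|^r\,4^r\,n^Ce^{-(r+1)S_\beta}\le n^{C'}e^{-S_\beta}.$$

So, with high probability, the vectors $x(s)$ of every $\beta$-cluster of size $K$ have rank at least $K-1$. By Lemma 3(i), its matrices $\Phi(s)$ are then linearly independent.

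For an integer $|y|\le Kn$, let $\mathcal B_{\beta,y}$ be the set of tuples in $\Omega_\beta^K$ with $\sum_af(s^a)\ge y$. There are $O(n^3)$ such sets. By (13), with high probability $\mathcal B_{\beta,y}$ contains no cluster whenever

$$
|\mathcal B_{\beta,y}|\le n^{-C}e^{(K-1)S_\beta}.\tag{15}
$$

The definition (8) can be rewritten as

$$
\log\sigma(s)=-S(\sigma)-\beta'\big(E(s)-\langle H\rangle_\sigma\big)+\tau\big(f(s)-\langle F\rangle_\sigma\big).\tag{16}
$$

Since $\sigma^{\otimes K}(\mathcal B_{\beta,y})\le1$ and $KS(\sigma)\le(K-1)S_\beta+O(1)$, we get

$$|\mathcal B_{\beta,y}|\le C\exp\left[(K-1)S_\beta-\tau\big(y-K\langle F\rangle_\sigma\big)\right].$$

To bound $\tau$ from below, compare $\sigma$ with the Gibbs state $\rho$ of $H$ that has the same energy. In terms of the relative entropy,

$$
cn\le S(\rho)-S(\sigma)=S(\sigma\|\rho)\le S(\sigma\|\rho)+S(\rho\|\sigma)=\tau\big(\langle F\rangle_\sigma-\langle F\rangle_\rho\big)\le2\tau n.
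$$

Thus $\tau\ge c$, and (15) holds for $y\ge K\langle F\rangle_\sigma+C\log n$. This proves (a).

*Proof of (b).* We use the following proposition, proved in Appendix D.

**Proposition 3.** *Assume (7), fix $K\ge2$, and condition on $H'$. Let $A\subset\{s:|E'(s)-U_\beta|\le3\}$ satisfy $|A|\ge n^Ce^{(1-1/K)S_\beta}$. With probability $1-O(n^{-4})$, some $K$ consecutive eigenstates of $H$ all belong to $A$.*

By a union bound, the conclusion holds for every sufficiently large set among the $O(n^3)$ sets

$$A_{\beta,y}=\{s:|E'(s)-U_\beta|\le3,\ |f(s)-y|\le C_2\sqrt{n\log n}\},\qquad y\in\mathbb Z,\ |y|\le n.$$

Let $y$ be the integer nearest to $\langle F\rangle_\sigma$. Apply Lemma 1(iii) to the energy and Lemma 1(ii) to $f$. For $C_2$ large, they give $\sigma(A_{\beta,y})\ge cn^{-2}$.

By (16), each element of $A_{\beta,y}$ has probability at most $\exp[-S(\sigma)+C\sqrt{n\log n}]$. Hence

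$$|A_{\beta,y}|\ge\exp\left[S(\sigma)-C\sqrt{n\log n}\right].$$

Under the hypothesis of (b), this is large enough for Proposition 3. This completes the proof of Theorem 2. $\square$

### 6.2 Proof of Theorem 3

As in Section 5.2, write $H=H'+\delta\sum_{v\in\Lambda}u_vZ_v$ with $\delta=n^{-4}$, and condition on $H'$. Choose a common eigenbasis of $H'$ and the operators $Z_v$, $v\in\Lambda$. It is also an eigenbasis of $H$, and the levels in the sector $s\in\{\pm1\}^\Lambda$ are shifted by $\delta u\cdot s$. Give each eigenstate its Gibbs weight under $H'$.

Since $\|X_vH'X_v-H'\|\le2$, the weights of two sectors that differ in one spin have ratio at most $e^{2\beta}$. Every sector therefore has weight at most $p_*$.

Call an eigenstate *athermal* if its expectation of $F$ differs from $\langle F\rangle_\beta$ by more than $A\sqrt{n\log n}$. Apply Jensen's inequality in each eigenstate, and use (9) with $\tau=\pm\sqrt{\log n/n}$. This bounds the total athermal weight by $\epsilon=2n^{c_1-A}$.

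For a fixed interval of length $\Delta$, let $Y_s$ be the weight of the athermal eigenstates of sector $s$ whose energies under $H$ lie in that interval. Put $Y=\sum_sY_s$. Expand $Y^r$, and in each term select a maximal linearly independent family of the sign vectors $s$, say with $j$ members. By (11), the selected factors contribute at most $(\epsilon\Delta/\delta)^j$ after averaging and summing. Each remaining sector has at most $2^r$ possible values, and its factor is at most $p_*$. Hence

$$
\mathbb E\,Y^r\le\sum_j\binom rj\Big(\frac{\epsilon\Delta}\delta\Big)^j(2^rp_*)^{r-j}=\Big(\frac{\epsilon\Delta}\delta+2^rp_*\Big)^r.
$$

Take $r=\lceil n/\log n\rceil$ and $A$ large. The last bracket is then at most $\Delta n^{-4}$, so

$$\mathbb P(Y>\Delta n^{-2})\le n^{-2r}\le e^{-2n}.$$

Only $O(n/\Delta)\le O(n2^n)$ shells can meet the spectrum. With high probability, all of them have athermal weight at most $\Delta n^{-2}$.

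The most probable shell has weight at least $c\Delta/n$, and the weights of its eigenstates agree up to a constant factor. So at most a fraction $C/n$ of its eigenstates are athermal. The theorem follows. $\square$

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (i) Changing $s_u$ changes the conditional probability of $s_v$ by at most $\sum_{X\ni u,v}\|\Psi_X\|$, because the logistic function is $1/4$-Lipschitz. The Dobrushin matrix formed by these changes thus has spectral radius at most $\vartheta$. Under this condition, (i) is the Poincaré inequality of Ref. [20].

(ii) For $|t|\le(1-\vartheta)/(2k)$, the distribution proportional to $e^{tf}\mu$ satisfies the hypothesis with $(1+\vartheta)/2$ in place of $\vartheta$. Since $\operatorname{Var}_vf\le1$, part (i) bounds the second derivative of $\log\mu(e^{tf})$ by $Cn$. For larger $|t|$, use $|f-\mu f|\le2n$.

(iii) Assume $\mu f=0$. Since $|f|\le2n$, both $\mu(f\le1)$ and $\mu(f\ge-1)$ are at least $1/(3n)$. If $\mu(|f|\le1)\ge1/(6n)$, we are done.

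Otherwise $A=\{f\le0\}$ and its complement both have measure at least $1/(6n)$, so $\operatorname{Var}_\mu(\mathbf 1_A)\ge1/(12n)$. The function $\operatorname{Var}_v\mathbf 1_A$ vanishes unless $|f|\le2$. Part (i) therefore gives $1/(12n)\le Cn\,\mu(|f|\le2)$. $\square$

*Proof of Lemma 2.* Let $d_v(s)$ be the change of energy when $s_v$ is flipped. It equals $-2\xi_vs_v$ plus terms that do not involve the fields. For fixed $s$, the vector $(d_v(s))_v$ thus has density at most $(4W)^{-n}$.

A ball of radius $\sqrt{cn}$ in $\mathbb R^n$ has volume at most $(2\pi ec)^{n/2}$. For small $c$, a union bound over $s$ shows that, with probability at least $1-2^{-n}$, we have $\sum_vd_v(s)^2\ge cn$ for every $s$.

Put

$$G=\sum_v\big(E-\mu_\beta[E\mid s_{V\setminus v}]\big)=-\sum_v\frac{d_v}{1+e^{\beta d_v}}.$$

Then $\operatorname{Cov}(E,G)=\sum_v\mu_\beta(\operatorname{Var}_vE)\ge cn$. By (4), a spin flip changes the vector $(d_v)_v$ by at most $4k$ in $\ell^1$ norm, so it changes $G$ by at most $C$. Lemma 1(i) gives $\operatorname{Var}(G)\le Cn$. The Cauchy–Schwarz inequality now gives $\operatorname{Var}(E)\ge cn$. $\square$

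## Appendix B. Proof of Proposition 1

We reserve the coarse fields of $m=m_1+m_2=O(\log n)$ spins. The first $m_1$ make the set of energies far from the spectrum polynomially small. Each of the other $m_2$ squares its measure. The squaring idea is due to Erdős and Rényi [16], and Lueker [17] used a related argument for random subset sums. Here it is applied to sectors whose spectra need not be translates of each other.

Condition on all coarse couplings except the reserved fields $\xi_1,\dots,\xi_m$ of $H'$. Let $\hat E'$ and $\hat E$ be $E'$ and $E$ with $\sum_{v\le m}\xi_vs_v$ subtracted. Neither depends on the reserved fields. A *sector* $\omega=(\omega_1,\omega_2)\in\{\pm1\}^{m_1}\times\{\pm1\}^{m_2}$ consists of the configurations whose reserved spins equal $\omega$.

Fix an integer $|U|\le n$ and a power of two $N$ with $4\le N\le2^n$. Put $R=m+20$, and $x_j=U+5j$ for $|j|\le R$. Suppose that

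$$
\text{for all }\omega\text{ and }j,\text{ the sector }\omega\text{ has a set }T_{\omega,j}\text{ of }N\text{ configurations with }|\hat E'(s)-x_j|\le2.\tag{17}
$$

This condition and the choice of the sets depend only on the conditioned couplings. We first show that, with probability $1-O(n^{-4})$, every point of $[U-19,U+19]$ is then within $2/N$ of the spectrum of $H$.

**Step 1: smoothing.** Define

$$
\varphi_\omega(x)=\sum_{|j|\le R}\Big[\sum_{s\in T_{\omega,j}}\mathbf 1_{[0,1/N]}\big(x-\hat E(s)\big)-\tfrac15\mathbf 1_{[-5/2,5/2)}(x-x_j)\Big].
$$

Both terms in the $j$th bracket have mass $1$ and are supported in $[x_j-5/2,x_j+5/2]$. Hence the primitive of $\varphi_\omega$ is bounded by $1$. By (11), two distinct configurations have $|\hat E(s)-\hat E(s')|\le1/N$ with probability at most $2/(N\delta)$. It follows that

$$\mathbb E\|\varphi_\omega\|_2^2\le CR/\delta .$$

Fix $\omega_2$, and let $\xi^{(1)}$ be the vector of the first $m_1$ fields. Set

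$$\varphi(x)=2^{-m_1}\sum_{\omega_1}\varphi_\omega\big(x-\xi^{(1)}\cdot\omega_1\big).$$

Choose an even Schwartz function $\kappa$ with $0\le\hat\kappa\le1$, with $\hat\kappa=1$ on some interval $[-t_0,t_0]$, and with $\|\kappa'\|_1\le1/10$. The last condition is achieved by dilation, and $t_0>0$ is an absolute constant. Integration by parts gives $|\varphi*\kappa|\le1/10$.

Let $\gamma(t)=\sin(2Wt)/(2Wt)$, and let $\operatorname{dist}$ be the Hamming distance. Averaging over $\xi^{(1)}$ gives

$$
\mathbb E_{\xi^{(1)}}|\hat\varphi(t)|^2=4^{-m_1}\sum_{\omega_1,\omega_1'}\hat\varphi_\omega(t)\overline{\hat\varphi_{\omega'}(t)}\,\gamma(t)^{\operatorname{dist}(\omega_1,\omega_1')}\le\Big(\frac{1+|\gamma(t)|}2\Big)^{m_1}2^{-m_1}\sum_{\omega_1}|\hat\varphi_\omega(t)|^2,
$$

where $\omega'=(\omega_1',\omega_2)$. For $|t|\ge t_0$ we have $(1+|\gamma(t)|)/2\le\theta$, for some $\theta<1$ that depends only on $W$. Plancherel's theorem yields

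$$\mathbb E\|\varphi-\varphi*\kappa\|_2^2\le C\theta^{m_1}R/\delta .$$

Consider the numbers $\hat E(s)+\xi^{(1)}\cdot\omega_1$, where $\omega_1$ is arbitrary and $s$ runs over the sector $(\omega_1,\omega_2)$. Let $B_{\omega_2}$ be the set of $x\in[U-R,U+R]$ at distance more than $1/N$ from all of them. On this set $\varphi=-1/5$, so $|\varphi-\varphi*\kappa|\ge1/10$. Take $m_2=\lceil\log_2(2n)\rceil$, and let $m_1$ be a sufficiently large multiple of $\log n$. Then

$$
\mathbb E|B_{\omega_2}|\le C\theta^{m_1}R/\delta\le n^{-4}.\tag{18}
$$

**Step 2: squaring.** For a sign string $\pi$ of length $l<m_2$, define recursively

$$B_\pi=(B_{\pi+}+\xi)\cap(B_{\pi-}-\xi),\qquad\xi=\xi_{m_1+l+1},$$

and put $Y_\pi=|B_\pi|/(4W)$ for strings of every length. The sets $B_{\pi\pm}$ do not depend on $\xi$, so Fubini's theorem gives $\mathbb E_\xi Y_\pi\le Y_{\pi+}Y_{\pi-}$. For $0<a\le1$, Jensen's inequality gives

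$$\mathbb E\,Y_\pi^a\le\mathbb E(Y_{\pi+}Y_{\pi-})^a\le\tfrac12\mathbb E\big(Y_{\pi+}^{2a}+Y_{\pi-}^{2a}\big).$$

Start from the empty string with $a=2^{-m_2}$ and iterate. By (18), we get $\mathbb E\,Y_\emptyset^{2^{-m_2}}\le Cn^{-4}$. Markov's inequality then gives

$$Y_\emptyset\le2^{-2^{m_2}}\le4^{-n}$$

with probability $1-O(n^{-4})$.

The set $B_\emptyset$ contains every point of $[U-20,U+20]$ at distance more than $1/N$ from the spectrum of $H$. A point of $[U-19,U+19]$ at distance more than $2/N$ would force $|B_\emptyset|\ge2/N\geq 2^{1-n}$. This contradicts the bound on $Y_\emptyset$ and proves the claim. By a union bound, with high probability the claim holds for all of the $O(n^2)$ pairs $(U,N)$ that satisfy (17).

**Step 3: verifying (17).** Assume the conclusion of Lemma 2 for $H'$. Given $|\beta|\le b$, let $U$ be the integer nearest to $U_\beta$. For a sector $\omega$ and $|j|\le R$, consider

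$$Q(\beta')=\log\sum_{s\in\omega}e^{-\beta'(\hat E'(s)-x_j)},\qquad|\beta'|\le b_1.$$

Changing the reserved spins and fields changes the energy by $O(m)$, and $|x_j-U_\beta|=O(m)$. Hence

$$Q(\beta')=\log\sum_se^{-\beta'(E'(s)-U_\beta)}+O(\log n).$$

The first term on the right equals $S_\beta$ at $\beta'=\beta$, where its derivative vanishes. By Lemma 2, it is at least $S_\beta+cn(\beta'-\beta)^2$.

So $Q$ attains its minimum at an interior point, and the minimum is at least $S_\beta-O(\log n)$. At that point, the Gibbs distribution of the sector has mean energy $x_j$. Lemma 1(iii) now shows that the sector has at least $n^{-C}e^{S_\beta}$ configurations with $|\hat E'(s)-x_j|\le2$. Thus (17) holds with some $N\ge n^{-C}e^{S_\beta}/2$. This completes the proof of Proposition 1. $\square$

## Appendix C. Proof of Proposition 2

The counting follows the approach of Odlyzko [18] to spans of random sign vectors. We use the Kolmogorov–Rogozin inequality [21] in the following form. If $y_1,\dots,y_\ell$ are independent signs, each taking both values with probability at least $1/9$, and all $c_a\ne0$, then

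$$\sup_z\mathbb P\Big(\sum_ac_ay_a=z\Big)\le\frac C{\sqrt\ell}.$$

For each site $v$, let $y_v=(s_v^1,\dots,s_v^r)$ be its *row*. Under $\mu^{\otimes r}$, conditioned on any other rows, the entries of $y_v$ are independent signs of this kind.

Call $c\in\mathbb R^r$ *admissible* if $\sum_ac_a=1$ and $c\cdot y_v\in\{\pm1\}$ for all $v$. For an independent tuple, admissible vectors correspond one-to-one to the vectors $x(s)$ in its span. Let $\ell$ and $q$ be large constants, and consider two events for independent tuples.

- $\mathcal E_1$: some admissible vector has more than $\ell$ nonzero entries.
- $\mathcal E_2$: there are admissible vectors $c^1,\dots,c^q$ such that each $c^i$ has at least two nonzero entries outside the supports of $c^1,\dots,c^{i-1}$.

For a fixed vector as in $\mathcal E_1$, a new row satisfies $c\cdot y_v\in\{\pm1\}$ with probability at most $C/\sqrt\ell$.

For a fixed sequence as in $\mathcal E_2$, a new row satisfies all $q$ constraints with probability at most $(80/81)^q$. To see this, reveal its entries support by support, leaving two new entries until last at each stage. These two entries give at least three different values of $c^i\cdot y_v$. So one of their four sign patterns violates the constraint, and that pattern has probability at least $1/81$.

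For an independent tuple, some $r-1$ rows together with $(1,\dots,1)$ form a basis of $\mathbb R^r$. There are at most $2^n$ choices for these sites. Once their rows are revealed, at most $2^r$ candidates for admissible vectors remain. We then reveal the other rows one at a time. For $r\le n/q$ and $q\ge2$, this gives

$$
\mu^{\otimes r}(\mathcal E_1)\le4^n\Big(\frac C{\sqrt\ell}\Big)^{n/2},\qquad\mu^{\otimes r}(\mathcal E_2)\le4^n\Big(\frac{80}{81}\Big)^{qn/2}.
$$

Choose $\ell$ and $q$ so that the sum is at most $e^{-2n}$.

Suppose that neither event occurs. Take a maximal sequence of the type in $\mathcal E_2$. It has fewer than $q$ members, so the union $G$ of their supports has at most $\ell q$ elements. By maximality, every admissible vector is supported in $G\cup\{a\}$ for some $a\le r$. For each $a$ there are at most $2^{\ell q+1}$ such vectors. The proposition follows with $D=2^{\ell q+1}$. $\square$

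## Appendix D. Proof of Proposition 3

Put $M=|A|$, which is at least $e^{cn}$. Let $\mathcal T$ be the set of independent ordered $K$-tuples $\mathbf s$ in $A$. Choose $C_3$ with $n^{-C_3}\delta^{-2K}\le n^{-4}$, and set

$$\Delta_1=n^{-C_3},\qquad\Delta_2=n^{-C_3}e^{-S_\beta}.$$

For $i=1,2$, define

$$
\chi_i(\mathbf s)=\prod_{a=2}^K\frac{\mathbf 1\{|E(s^a)-E(s^1)|\le\Delta_i\}}{2\Delta_i},\qquad N_i=\sum_{\mathbf s\in\mathcal T}\chi_i(\mathbf s).
$$

**The coarse count.** The energies of $A$ are covered by at most $8/\Delta_1$ cells of length $\Delta_1$. By convexity, at least $M^K(\Delta_1/8)^{K-1}$ ordered tuples lie in a common cell. At most $K2^KM^{K-1}$ tuples are not independent. Hence $N_1\ge c_0M^K$ for every value of $u$, where $c_0>0$ depends only on $K$.

**Comparison of the two counts.** Put $\psi=\chi_2-\chi_1$, so that

$$\mathbb E(N_2-N_1)^2=\sum_{\mathbf s,\mathbf t\in\mathcal T}\mathbb E\,\psi(\mathbf s)\psi(\mathbf t).$$

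As in proofs of the local REM conjecture [13], we sort the terms by linear dependence. Let $j$ be the number of indices $a$ for which $x(t^a)$ lies in the span $L$ of $\mathbf s$.

Suppose that $j=0$. By Lemma 3(ii), the bound (11) applies to the $2K-2$ differences $E(s^a)-E(s^1)$ and $E(t^a)-E(t^1)$. As a function of $K-1$ differences, $\psi$ has integral zero, has $L^1$ norm at most $2$, and is supported in $[-\Delta_1,\Delta_1]^{K-1}$. The Lipschitz bound in (11) gives

$$|\mathbb E\,\psi(\mathbf s)\psi(\mathbf t)|\le C\Delta_1\delta^{-2K}\le Cn^{-4}.$$

Suppose that $j\ge1$. There are at most $CM^{2K-j}$ such pairs. Choose $a_0$ with $x(t^{a_0})\in L$. Consider the $K-1$ differences $E(s^a)-E(s^1)$, together with the $K-j$ differences $E(t^a)-E(t^{a_0})$ for which $x(t^a)\notin L$. By Lemma 3(ii), the bound (11) applies to them. For $i,i'\in\{1,2\}$ we obtain

$$\mathbb E\,\chi_i(\mathbf s)\chi_{i'}(\mathbf t)\le C\delta^{-2K}\Delta_{i'}^{1-j}\le C\delta^{-2K}\Delta_2^{1-j}.$$

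The quantity $M^{-j}\Delta_2^{1-j}$ is largest at $j=1$ or $j=K$. Therefore

$$
\frac{\mathbb E(N_2-N_1)^2}{M^{2K}}\le Cn^{-4}+C\delta^{-2K}\Big(\frac1M+\frac1{M^K\Delta_2^{K-1}}\Big)\le C'n^{-4},
$$

provided that the exponent in the assumption on $|A|$ is large enough. By Chebyshev's inequality, $N_2\ge c_0M^K/2$ with probability $1-O(n^{-4})$.

**Excluding levels in between.** A tuple counted by $N_2$ consists of consecutive eigenstates unless some other configuration $t$ satisfies $|E(t)-E(s^1)|\le\Delta_2$. Such a configuration lies in $\Omega_\beta$, which has at most $Ce^{S_\beta}$ elements by (12). The matrix $\Phi(t)$ is linearly independent of the $\Phi(s^a)$. This follows from Lemma 3(i) if $x(t)\in L$, and from Lemma 3(ii) otherwise.

By (11), the expected contribution of these tuples to $N_2$ is at most

$$CM^Ke^{S_\beta}\Delta_2\,\delta^{-K}\le Cn^{-4}M^K.$$

With probability $1-O(n^{-4})$, their contribution is smaller than $c_0M^K/2$. Some tuple counted by $N_2$ therefore consists of $K$ consecutive eigenstates. This completes the proof of Proposition 3. $\square$
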